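# Optimal Shortlists for Skill Selection: A $\sqrt N$ Threshold for Keeping $1-1/e$ with Constantly Many Retrieval Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Best Prefix Selection (BPS) chooses skills for a language-model agent with a bicriteria $(1-1/e,1)$ guarantee. In deployment it runs on a retrieved shortlist, so the guarantee compares it only with sets that survived retrieval. We ask how much of the guarantee can be extended to the whole registry of $N$ skills. We allow a constant number $r$ of adaptive retrieval rounds, arbitrary randomized per-skill scores, a shortlist of size $N^\gamma$, and unlimited computation on the shortlist.

For the response function used with BPS and polylogarithmic token budgets, we prove three unconditional statements about the best benefit coefficient that can be approached as $N\to\infty$. It is zero when $\gamma<1/r$. When $r\ge2$ and $1/r<\gamma<1/(r-1)$, it is exactly $\alpha_r$, where $\alpha_1=1$ and $\alpha_{r+1}=1-\alpha_re^{1/\alpha_r-2}$. For every fixed $r\ge2$, it equals $1-1/e$ when $1/2<\gamma<1$ and is strictly smaller when $\gamma<1/2$.

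## 1 Introduction

Large language model agents acquire capabilities by loading skill documents into a limited context. Chen et al. [1] model the choice of documents as

$$\max_{S:\ \ell(S)\le B}\ F(S):=G(S)-\kappa\ell(S),$$

where $G$ is a submodular capability benefit and $\ell$ counts tokens. Their algorithm BPS returns a set with $F(S)\ge(1-1/e)G(T)-\kappa\ell(T)$ for every feasible $T$ in its input library.

That library is usually a small part of what is available. BPS takes time quartic in the library size, and Chen et al. note that its practical input is a shortlist produced by a retriever. They also argue that per-skill scores miss redundancy and complementarity. A retriever uses just such scores, so the weakness that BPS removes from selection can return one stage earlier.

We therefore let $T$ range over the whole registry. One might hope to recover the guarantee with a better scoring model, with many retrievers in parallel, or by retrieving again after reading the first results. Our model allows all three. Our contributions, for constant $r$ and polylogarithmic budgets, are as follows.

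- **A sharp threshold for any guarantee.** With $r$ rounds and a shortlist of size $N^\gamma$, $\gamma<1/r$, no positive benefit coefficient is possible. In particular, one-shot retrieval must keep $N^{1-o(1)}$ skills.
- **The exact coefficient above the threshold.** For a class of responses that includes the one in [1], and for $1/r<\gamma<1/(r-1)$, we give matching upper and lower bounds. The optimal coefficients for $r=2,3,4,5$ are approximately $0.632$, $0.584$, $0.562$ and $0.549$, and they decrease to $1/2$.
- **A square-root threshold for the BPS coefficient.** For the same responses, two rounds and $N^{1/2+o(1)}$ skills retain $(1-1/e-\epsilon,1)$ for every fixed $\epsilon>0$. For any exponent below $1/2$, $r$ rounds lose $\Omega(1/r^2)$.

## 2 Related Work

**Shortlists for selection.** Zhang, Jia and Zhu [2] show that ranking by proximity to one query embedding can miss half of a bimodal demand. Their theorem does not cover general scores or repeated retrieval. Kuhnle [3] shows that $1-1/e$ is the optimal factor for pruning a ground set with value queries, without restricting adaptivity. We are not aware of earlier exact tradeoffs among shortlist size, retrieval rounds and approximation.

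**Coverage in few rounds.** The closest work concerns distributed maximum coverage under a cardinality constraint. The sample-and-prune method of Kumar et al. [4] gives a factor of about $1/2$ in $r$ rounds with communication $N^{O(1/r)}$. Assadi and Khanna [5] obtain $1-1/e-\epsilon$ with communication of that form for fixed $\epsilon$. They also prove that a constant factor requires $N^{\Omega(1/r)}$. Their model can simulate retrieval calls, so this lower bound applies here, but it fixes neither the exponent nor the coefficient at a given exponent. McGregor and Vu [6] show that beating $1-1/e$ requires essentially linear communication. For general submodular functions, two-round MapReduce algorithms achieve $0.545$ [7], and $1/2$ without duplicating data [8].

**Techniques we build on.** Our lower bounds use planted partitions in the style of Feige [9] and layers exposed one round at a time, as in Balkanski and Singer [10]. One construction adapts the triangular instance of Karp, Vazirani and Vazirani [11], which Kapralov, Post and Vondrák [12] combined with coverage instances to obtain a $1/2$ barrier for online welfare. We hide skills from arbitrary scores through a reverse hypercontractive estimate, tensorized in the standard way [13, 14]. Our algorithm combines sample-and-prune [4] with auxiliary potentials, in the spirit of non-oblivious local search [15] and the stage-dependent regularizers of Feng and Niazadeh [16]. It ends with pipage rounding [17].

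## 3 Model and Optimization Problem

### 3.1 Structured Objective

A skill $i$ has a *record*: a unique name, a supply vector $u_i\in\mathbb R_+^d$ and a positive integer length $\ell_i$. A *registry* is a set of at most $N$ records. Following [1], a demand vector $w\in\mathbb R_+^d$ defines

$$G(S)=\sum_{k=1}^dw_k\,h\Big(\sum_{i\in S}u_{i,k}\Big),\qquad F(S)=G(S)-\kappa\ell(S),$$

where $\kappa\ge0$ and the response $h$ is nondecreasing and concave with $h(0)=0$.

We call $h$ an *exponential mixture* if $h(x)=\int(1-e^{-\lambda x})\,\sigma(d\lambda)$ for a finite measure $\sigma$ on $(0,\infty)$. The response fitted in [1] is of this kind, as expanding the logarithm shows:

$$h_0(x):=\log\frac{\epsilon_0+(1-\epsilon_0)(1-e^{-x})}{\epsilon_0}=\sum_{j\ge1}\frac{(1-\epsilon_0)^j}{j}\,(1-e^{-jx}).$$

### 3.2 Retrieval Pipelines

A *ranker* is a total order on all possible records. Any per-skill score, with ties broken by name, is a ranker. A *call* specifies a ranker and a depth $M\ge1$, and returns the records of the $M$ highest-ranked skills in the registry.

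An *$(r,L)$-pipeline* knows $w,h,\kappa,B$ and $N$, and sees the registry only through calls. It makes $r$ rounds of calls, whose depths sum to at most $L$ overall. The calls of a round may depend arbitrarily on random coins and on the answers from earlier rounds. The returned skills form the *shortlist*. The pipeline then outputs a subset $S$ of the shortlist with $\ell(S)\le B$. Computation is free.

A pipeline has *coefficient $\alpha$* on a class of instances if, on each of them,

$$\mathbb E\,F(S)\ \ge\ \alpha\,G(T)-\kappa\ell(T)\qquad\text{for every subset $T$ of the registry with }\ell(T)\le B.$$

Let $\alpha^\star(r,\gamma)$ be the supremum of the coefficients that $(r,N^\gamma)$-pipelines achieve for all large $N$, on instances with response $h_0$ and $B\le\ln^9N$. Our results are the same for any larger polylogarithmic bound on $B$.

## 4 Shortlists with Provable Guarantees

Define $g_1=0$ and

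$$g_{j+1}=\max_{x\ge0}\ e^{-x}\big(x+(1-x)g_j\big),\qquad\alpha_j=1-g_j.\tag{1}$$

If $g_j<1/2$, the maximizer is $x=2-1/\alpha_j\in(0,1]$. This gives $\alpha_{j+1}=1-\alpha_je^{1/\alpha_j-2}$ and $g_j<g_{j+1}\le e^{-x}(1+x)/2<1/2$. Hence $\alpha_2=1-1/e$. The recursion is continuous and has no fixed point with $g<1/2$, so $\alpha_j$ decreases to $1/2$.

Our lower bounds are proved in Appendix A.

**Theorem 1 (Limits of retrieval).** *Fix $r\ge1$, $\gamma\in(0,1)$, $\epsilon>0$ and a bounded response $h\not\equiv0$. Consider instances with at most $N$ unit-length skills, $\kappa=0$ and $B,d\le\ln^9N$. For all large $N$, the coefficient of every $(r,N^\gamma)$-pipeline on these instances is at most*

- *(a) $\epsilon$, if $\gamma<1/r$;*
- *(b) $\alpha_r+\epsilon$, if $r\ge2$ and $\gamma<1/(r-1)$;*
- *(c) $1-1/e-1/(33r^2)+\epsilon$, if $\gamma<1/2$;*
- *(d) $1-1/e+\epsilon$, in every case.*

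Part (d) is the analogue of the known bound in [6], and we include its short proof for completeness. Since $\kappa=0$, allowing a larger penalty coefficient does not help in any part.

The matching pipeline is Algorithm 1. In each round it samples from the remaining skills and uses the sample to put prices on capabilities. It keeps only the skills that beat the entire sample at those prices. The pricing rule depends on the number of rounds left. Appendix B gives the exact definitions and the analysis.

> **Algorithm 1: Sample, Price and Prune**
>
> 1. In round 1, retrieve the skill of highest benefit for each length up to $B$.
> 2. For each guess of the comparator's length profile, start a branch with one pool of skills per length class.
> 3. In each round $j=1,\dots,r-1$, on all branches in parallel:
>    - retrieve a uniform sample from each pool;
>    - branch on the number of tokens to spend on each sample;
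>    - spend them fractionally to maximize the round-$j$ potential, whose gradient gives the prices;
>    - keep in each pool only the skills whose priced value per token exceeds that of every skill sampled from it.
> 4. In round $r$, retrieve what remains of every pool.
> 5. Return the feasible subset of the shortlist that maximizes $F$.

**Theorem 2 (Bicriteria $(\alpha_r-\epsilon,1)$ guarantee).** *Fix $r\ge2$ and $\epsilon\in(0,1)$, and let $h$ be an exponential mixture. For all $N\ge2$, $d$, $B$ and $\kappa$, and arbitrary integer lengths, Algorithm 1 is an $(r,L)$-pipeline with coefficient $\alpha_r-\epsilon$ and*

$$L\le C_{r,\epsilon}\,B^{O(r/\epsilon)}\,N^{1/r}\log N.$$

**Tightness.** The two theorems together give

$$\alpha^\star(r,\gamma)=\begin{cases}0,&\gamma<1/r,\\ \alpha_r,&r\ge2\text{ and }1/r<\gamma<1/(r-1),\\ 1-1/e,&r\ge2\text{ and }1/2<\gamma<1,\end{cases}$$

and $\alpha^\star(r,\gamma)<1-1/e$ whenever $\gamma<1/2$. Apart from the breakpoints, this settles every case with at most three rounds:

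| Rounds | $\gamma<1/3$ | $1/3<\gamma<1/2$ | $1/2<\gamma<1$ |
|---|---|---|---|
| 1 | $0$ | $0$ | $0$ |
| 2 | $0$ | $0$ | $1-1/e$ |
| 3 | $0$ | $\alpha_3\approx0.584$ | $1-1/e$ |

**Comparison to prior work.** The guarantee in [1] remains valid relative to the shortlist. Theorem 1 limits what BPS, or any other selector, can deliver relative to the registry. In our model, the theorems sharpen the $N^{\Theta(1/r)}$ behavior known from [4, 5] to the exponent $1/r$ and identify the coefficient just above it. They also locate a second threshold, at exponent $1/2$, that does not depend on $r\ge2$.

**Complexity.** The resources we count are rounds and retrieved skills. The shortlist size in Theorem 2 does not depend on $d$. We make no claim about running time.

## 5 Conclusion

We determined how large a shortlist must be for the BPS guarantee to hold against a full registry under constant-round, per-skill retrieval. With one round it must have size $N^{1-o(1)}$. With two rounds, about $\sqrt N$ skills suffice, and no fixed number of further rounds lowers this exponent without a loss in the coefficient. Appendix C discusses what remains open.

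## Appendix A: Proof of Theorem 1

**Proof sketch.** Each part uses a random registry made of a planted solution and several much larger layers.

1. A layer about $L$ times larger than a group of skills keeps that group out of the shortlist. It does so for one round if its distribution matches theirs on average, and for as long as the two are exchangeable.
2. A registry of size about $L^H$ has room for $H$ scales of layers.
3. We arrange the layers so that those reachable in $r$ rounds contain no good solution.

### A.1 Registries of words

Fix small constants $\rho,\eta\in(0,1)$. Asymptotic notation refers to $N\to\infty$, and the constant in $O(\rho)$ depends only on $r$. Put

$$L=\lfloor N^\gamma\rfloor,\qquad n=\lceil\ln^2N\rceil,\qquad s=n^2,\qquad q=2n^3.$$

There is a set of *positions*, each with an alphabet of $q$ or $q/2$ symbols. A capability is a pair (position, symbol). A skill is a *word* on $n$ or $2n$ of the positions, and the word is also its name. It has length one and supplies an amount $u$ of each pair it contains, where $h(u)\ge(1-\rho)\sup h$. All demands equal $1/(d\sup h)$. If $\operatorname{cov}(S)$ denotes the fraction of capabilities appearing in $S$, then

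$$(1-\rho)\operatorname{cov}(S)\le G(S)\le\operatorname{cov}(S).$$

All four constructions below have the following features.

- We have $B=\Theta(q)$ and $qn\le d\le rqn$. The random experiment is independent across positions.
- There is a *planted* set $T$ of $B$ words with $\mathbb E\operatorname{cov}(T)\ge1-\rho$.
- The other words form at most $2r^2$ *layers*. Given the construction's random parameters, all symbols of all layer words are independent.
- Each such symbol is drawn in one of three ways. A *useful* draw is uniform on a set of $\Theta(q)$ symbols. A *padding* draw comes from a list of $s$ symbols attached to the layer and the position. A *noise* draw occurs with probability at most $\rho$.

Averaging the definition of the coefficient over the registry gives

$$\alpha(1-\rho)^2\le\mathbb E\operatorname{cov}(S),\tag{2}$$

where $S$ is the pipeline's output. It therefore suffices to bound the right side by the claimed constant plus $O(\rho)+o(1)$.

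Each layer has a *height* $l\ge1$ and contains $N_l$ words. Planted words have height $0$. The sizes are

$$N_0=B,\qquad W_l=3r^2N_{l-1},\qquad N_l=\lceil(W_lL)^{1+6\eta}\rceil.$$

At most $W_l$ words have height below $l$. If the largest height $H$ satisfies $\gamma H<1$, then for small $\eta$ and large $N$ the registry has at most $N$ words.

In each construction, two words on the same positions differ at any one position with probability at least $\rho^2/2$. Either they are planted words that are assigned different symbols, or one of them is, with probability at least $\rho^2$, a fresh uniform draw from at least two symbols. So all words are distinct, except with probability $N^2e^{-\rho^2n/2}=o(1)$.

For a set $S$ of layer words, define the *load* $X_S(k)$ as the expected number of useful draws in $S$ that hit capability $k$, given the parameters.

**Lemma 1 (Coverage of layer words).** *With probability $1-o(1)$, every set $S$ of at most $B$ layer words satisfies*

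$$\operatorname{cov}(S)\le\frac1d\sum_k\big(1-e^{-X_S(k)}\big)+O(\rho)+o(1).$$

*Proof.* Condition on the parameters and fix the indices of the words in $S$. Padding covers an $O(s/q)$ fraction of the capabilities. Noise covers at most $2\rho Bn/d=O(\rho)$ in expectation. If useful draws hit $k$ with probabilities $y_i=O(1/q)$, then

$$1-\prod_i(1-y_i)\le1-e^{-X_S(k)}+\sum_iy_i^2,$$

and the last sum is $O(1/q)$. This proves the bound in expectation.

The coverage depends on at most $2Bn$ independent symbols, each of which changes it by at most $1/(qn)$. By McDiarmid's inequality, it exceeds its mean by $(\ln N)^{-1/4}$ with probability $\exp(-\Omega(q\ln^{3/2}N))$. There are only $\exp(O(q\ln N))$ choices of $S$. ∎

### A.2 Two ways to hide a word

Let $\mu=\prod_i\mu_i$ be a product law on words. A layer is a *$\mu$-screen* if it is generated in two steps. First, draw independent random probability measures $\nu_i$ such that $\mathbb E\nu_i=\mu_i$ and $\operatorname{Var}\nu_i(f)\le1/s$ for every $[0,1]$-valued $f$. Then draw the words independently from

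$$\mathcal D=\prod_i\big((1-\rho)\nu_i+\rho\mu_i\big).$$

A *$\mu$-decoy* is the screen in which $\nu_i$ is the empirical measure of $s$ independent draws from $\mu_i$. A decoy consists of padding and noise, so it carries no load.

**Lemma 2 (Screens reach rare events).** *For large $N$ and every fixed set $E$ of words,*

$$\Pr\big[\mathcal D(E)<\mu(E)^{1+\eta}L^{-\eta}\big]\le2L^{-2}.$$

*Proof.* Let $p=1/(1+\eta)$, $Q=2/\eta$ and $K=\rho^{-1/(1-p)}$. Write $\|f\|_a=(\mathbb Ef^a)^{1/a}$, also for $a<0$.

First consider one position and a function $f\ge0$ with $\mu(f^p)=1$. Put $\bar f=\min(f,K)$ and

$$Y=(1-\rho)\nu(\bar f)+\rho\mu(f)\le\mathcal D(f).$$

Since $\mu(f)\ge1$, we have $Y\ge\rho$. Also $\operatorname{Var}Y\le K^2/s$. Pointwise,

$$f^p\le1-p+p\big(\bar f+\rho(f-\bar f)\big).$$

For $f\le K$ this is the tangent bound at $1$, and beyond $K$ the derivative of $z^p$ is at most $p\rho$. Integrating against $\mu$ gives $\mathbb EY\ge1$.

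The second derivative of $y^{-Q}$ is bounded on $[\rho,\infty)$. Taylor expansion about $\mathbb EY$ therefore gives $\mathbb EY^{-Q}\le1+C/s$, where $C=C(\rho,\eta)$. By homogeneity, every $f\ge0$ satisfies

$$\|\mathcal D(f)\|_{-Q}\ge(1+C/s)^{-1/Q}\|f\|_p.$$

Now induct on the number of positions. After applying this inequality in one position, move that position's $p$-norm outside the $(-Q)$-norm over the remaining $\nu_i$. This can only decrease the expression, because $\|\cdot\|_{-Q/p}$ is concave on nonnegative functions (the reverse Minkowski inequality). Taking $f=\mathbf 1_E$ yields

$$\mathbb E\,\mathcal D(E)^{-Q}\le(1+C/s)^{2n}\mu(E)^{-Q(1+\eta)}\le2\mu(E)^{-Q(1+\eta)}.$$

Markov's inequality finishes the proof. ∎

Each layer is assigned an *opening round*, and planted words never open. Let $\mathcal R_t$ be the union of the layers open by round $t$. A word *leaks* in round $t$ if it is returned in that round and is not in $\mathcal R_t$. It *leaks first* if, in addition, all words are distinct and nothing leaked in an earlier round. We use the following observation, which follows by induction on the rounds.

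> $(\ast)$ Suppose nothing leaks before round $t$. Run the pipeline, with the same coins, on a subregistry that contains $\mathcal R_{t-1}$. It makes the same calls through round $t$, and it returns every word of the subregistry that the original run returns in round $t$.

**Lemma 3 (Hiding behind a screen).** *Condition on data about the construction that determine $\mathcal R_{t-1}$. Suppose that, conditionally, some layer of height $l$ is a $\mu$-screen, and each word in a collection $\mathcal W$ has law $\mu$ and height below $l$. These words may be correlated with the screen. Then the probability that some word of $\mathcal W$ leaks first in round $t$ is $o(1)$.*

*Proof.* Fix the coins as well. By $(\ast)$, we may use the round-$t$ calls of the run on $\mathcal R_{t-1}$, which are now fixed.

Take a call of depth $M$ and put $v=M/(W_lL^{1+\eta})$. Let $E$ be the shortest top segment of its ranking of words with $\mu(E)\ge v$. The probability that some word of $\mathcal W$ ranks strictly above the last word of $E$ is at most $W_lv=ML^{-1-\eta}$.

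By Lemma 2, except with probability $2L^{-2}$,

$$N_l\,\mathcal D(E)\ge(W_lL)^{1+6\eta}v^{1+\eta}L^{-\eta}\ge ML^{2\eta}.$$

In that case, by Chernoff's bound, the screen has at least $M$ words in $E$ except with probability $\exp(-L^{2\eta}/8)$.

Outside these three events, and when all words are distinct, $M$ screen words outrank all of $\mathcal W$. There are at most $L$ calls, and their depths sum to at most $L$. The total error probability is thus at most $L^{-\eta}+2/L+L\exp(-L^{2\eta}/8)=o(1)$. ∎

**Lemma 4 (Hiding by symmetry).** *Let $\mathcal R'$ be a union of layers, one of which has height $l$. Let $\mathcal W$ be a collection of words outside $\mathcal R'$ with height below $l$. Suppose that, for each $a\in\mathcal W$, the joint law of the words in $\mathcal R'\cup\{a\}$ is unchanged when $a$ is swapped with any word of that layer. Then, with probability $1-o(1)$, no word of $\mathcal W$ leaks first in any round $t$ with $\mathcal R_{t-1}\subseteq\mathcal R'$.*

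*Proof.* If $a$ leaks first in such a round, then by $(\ast)$ the run on $\mathcal R'\cup\{a\}$ returns $a$, and the words of that subregistry are distinct. That run returns at most $L$ words, so by symmetry this event has probability at most $L/(N_l+1)$. Summing over $a$ gives at most $W_lL/N_l=o(1)$. ∎

### A.3 Proof of parts (a) and (d)

Use $n$ positions with alphabet $[q]$. Let $B=q$ and let $\mu$ be uniform. At each position, assign the symbols to the planted words by a uniformly random bijection. Each planted word has law $\mu$, and together they cover everything.

For (a), add $r$ independent $\mu$-decoys. Decoy $t$ has height $r-t+1$ and opens in round $t$, so the largest height is $r$. Given the earlier decoys, decoy $t$ is a $\mu$-screen and every later or planted word has law $\mu$. By Lemma 3, with probability $1-o(1)$ nothing leaks. The output then has zero load, and Lemma 1 and (2) prove (a).

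For (d), add instead one layer of height $1$, consisting of independent uniform words and opening in round 1. Lemma 4 hides the planted words in every round. Any $B$ layer words put load at most $1$ on each capability, which proves (d).

### A.4 Proof of part (b)

**Construction.** Let $m=r-1$, and put $\theta_j=2-1/\alpha_{r-j}$ for $j\le m$. Thus $\theta_m=1$, and $0<\theta_j<1$ for $j<m$. We use $n$ positions and describe the experiment at one of them. The same symbol will denote a law at one position and the product of these laws over all positions.

Let $U_0=U_1=[q]$. For $1\le j\le m$, let $U_{j+1}$ be a uniformly random subset of $U_j$ of size $\lfloor(1-\theta_j)|U_j|\rfloor$, and put $V_j=U_j\setminus U_{j+1}$. The sets $V_1,\dots,V_m$ partition $[q]$, and each has size $\Theta(q)$.

Define $X^*=\sum_{j\le m}\theta_j\mathbf 1_{U_j}$, and let $a_j$ be the average of $e^{-X^*}$ over $U_j$. These numbers are deterministic and satisfy $1\ge a_1\ge\dots\ge a_m\ge e^{-m}$. The $\theta_j$ are the maximizers in (1), so unrolling that recursion gives $a_1=g_r+o(1)$. Set

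$$b_j=\lceil|V_j|\,a_j/a_m\rceil,\qquad\tau_j=|V_j|/b_j\le a_m/a_j,\qquad B=\sum_jb_j.$$

Let $H_j$ be the empirical measure of $s$ independent uniform draws from $U_{j-1}$, and define

$$\mathcal D_j=(1-\rho)\big(\tau_j\operatorname{Unif}(U_j)+(1-\tau_j)H_j\big)+\rho\operatorname{Unif}(U_{j-1}).$$

Its three terms are the useful, padding and noise draws. Let $\mathcal D_j'$ be the same mixture with $\operatorname{Unif}(V_j)$ in the useful term. *Group $j$* consists of the following words.

- A *main layer* is drawn from $\mathcal D_j$. It has height $r-j$ and opens in round $j$.
- For each $t=j+2,\dots,r$, there is a $\mathcal D_j'$-decoy of height $r-t+1$ that opens in round $t$.
- There are $b_j$ planted words. At each position, a uniformly random injection assigns the symbols of $V_j$ to them, and the unassigned words draw from $H_j$. Each word's symbol is then independently redrawn from $\operatorname{Unif}(U_{j-1})$ with probability $\rho$.

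Given the parameters, each planted word of group $j$ has law $\mathcal D_j'$. Also $\mathbb E\operatorname{cov}(T)\ge1-\rho$. The largest height is $r-1$.

**Nothing leaks.** Fix a round $t$. Condition on $U_j,H_j$ for $j<t$, and on the padding lists and words of $\mathcal R_{t-1}$. No decoy in $\mathcal R_{t-1}$ depends on a later set $U_j$. The words outside $\mathcal R_t$ are of three kinds.

1. *Words of groups $j\ge t$.* Averaging over the unconditioned parameters turns a decoy's law into $\mathcal D_j'$, then $\mathcal D_j'$ into $\mathcal D_j$, and finally $\mathcal D_j$ into $\operatorname{Unif}(U_{t-1})$. So all these words have law $\operatorname{Unif}(U_{t-1})$. Main layer $t$ is a screen for this law, because $U_t$ is a uniform sample without replacement of more than $s$ symbols. It also has greater height. Lemma 3 applies.
2. *Words of group $t-1$.* The set $U_t$ has not been conditioned on. So, given $U_j,H_j$ for $j<t$, each of these words has law $\mathcal D_{t-1}$ and is independent of $\mathcal R_{t-1}$. Lemma 4 applies with $\mathcal R'=\mathcal R_{t-1}$ and main layer $t-1$.
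3. *Words of groups $j\le t-2$.* Now $\mathcal D_j'$ is determined, and these words have that law. Lemma 3 applies with the decoy of group $j$ that opens in round $t$.

Hence, with probability $1-o(1)$, the output contains no planted word.

**The layers contain no good set.** Suppose $S$ has $n_j$ words from main layer $j$, where $\sum_jn_j\le B$. Its load is at most

$$X=\sum_j\frac{n_j\tau_j}{|U_j|}\mathbf 1_{U_j}.$$

Average the tangent bound $1-e^{-X}\le1-e^{-X^*}+e^{-X^*}(X-X^*)$ over $[q]$. The result is

$$1-a_1+\frac1q\sum_ja_j\big(n_j\tau_j-\theta_j|U_j|\big).$$

We have $\sum_ja_jn_j\tau_j\le a_mB\le\sum_ja_j|V_j|+m$ and $\theta_j|U_j|\ge|V_j|-1$. The average is therefore at most $1-a_1+2m/q=\alpha_r+o(1)$. Lemma 1 and (2) prove (b).

### A.5 Proof of part (c)

By (a), we may assume $r\ge2$. Only two heights are available, so we arrange for each layer to reveal how to find the next.

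**Construction.** Use blocks $0,\dots,r$ of $n$ positions each. Blocks $0$ and $r$ have $q/2$ symbols per position, and the other blocks have $q$. The words of group $j\in\{1,\dots,r\}$ live on blocks $j-1$ and $j$.

Group $1$ *owns* all symbols of block $0$, and group $r$ owns all symbols of block $r$. At each position of a block $j$ with $1\le j<r$, a uniformly random half of the symbols is owned by group $j$ and the other half by group $j+1$. This divides the $d=rqn$ capabilities into $2r$ equal *cells*, two per group. Set $B=rq/2$. Group $j$ consists of the following words.

- There are $q/2$ planted words, which receive the group's symbols by a random bijection at each position.
- A *fine layer* of height $1$ draws uniformly from the group's symbols. It opens in round $j+1$.
- For $j\ge2$, a *coarse layer* of height $2$ draws uniformly from all symbols of the two blocks. For $j=1$, we use a decoy of height $2$ for this uniform law instead. These layers open in round 1.

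The planted words cover everything.

**Nothing leaks.** Lemma 3 hides fine layer $1$ in round 1.

For $j\ge2$, the words in $\mathcal R_{j-1}$ are independent of the ownership in blocks $j-1$ and $j$. A single word of fine layer $j$ is therefore exchangeable with the words of coarse layer $j$. Lemma 4, with $\mathcal R'=\mathcal R_{j-1}$, hides fine layer $j$ through round $j$.

Each planted word is exchangeable with the words of its fine layer. Lemma 4, with $\mathcal R'$ the union of all layers, hides the planted words throughout. So, with probability $1-o(1)$, the output avoids both the planted words and fine layer $r$.

**The load cannot be uniform.** Let $S$ contain $f_jq/2$ words of fine layer $j$, where $f_r=0$. The load is constant on each cell, and its average is at most $2nB/d=1$.

The cell in block $0$ has load $f_1$. For $1\le j<r$, coarse words load the two cells of block $j$ equally, so their loads differ by $f_j-f_{j+1}$. Write $z_c$ for the load of cell $c$ minus one. Then

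$$1\le|f_1-1|+\sum_{j=1}^{r-1}|f_j-f_{j+1}|\le\sum_c|z_c|.$$

Let $\psi(z)=e^{-z}-1+z$, so that

$$1-e^{-(1+z)}=1-\frac1e+\frac{z-\psi(z)}{e}.$$

The average of $z_c$ is at most zero. The function $\psi$ is convex and increasing on $[0,\infty)$, and $\psi(z)\ge\psi(|z|)$. By Jensen's inequality, the average of $\psi(z_c)$ is at least $\psi(1/(2r))\ge1/(12r^2)$. Since $12e<33$, Lemma 1 and (2) prove (c). This completes the proof of Theorem 1. ∎

## Appendix B: Proof of Theorem 2

**Proof sketch.** Fix a comparator $T$.

1. Few skills beat an entire random sample. Every round therefore shrinks the pools by a factor $N^{1/r}$, and the last round retrieves all survivors.
2. On some branch, the tokens spent in each round match the length of the part of $T$ discarded in that round. At the current prices, the purchase is worth about as much as that part.
3. The pricing rule converts these comparisons into the factor $\alpha_r$, and rounding gives a set no longer than $T$.

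### B.1 Coverage form and prices

For an exponential mixture, $G$ is a coverage function. Consider points $\omega=(k,\lambda,(\xi_i)_i)$, where $(k,\lambda)$ has measure $w_k\sigma(d\lambda)$ and the $\xi_i$ are independent standard exponentials, one for each name. Put $A_i=\{\omega:\xi_i\le\lambda u_{i,k}\}$. Then $G(S)$ is the measure of $\bigcup_{i\in S}A_i$. All integrals below are over this finite measure space. An integral involving finitely many skills is determined by their records.

Define

$$p_j(x)=\frac{\min\{\,g_{j+1}-g_je^{-x},\ 1-e^{-x}\,\}}{x},\qquad p_j(0)=1.$$

The first quotient equals $(g_{j+1}-g_j)/x+g_j(1-e^{-x})/x$, and the second is the smaller one near zero. So $p_j$ is nonincreasing and Lipschitz, with values in $[0,1]$. Let $\Lambda\ge1$ be a common Lipschitz constant for $p_1,\dots,p_{r-1}$.

**Lemma 5 (Price inequalities).** *Let $x_1,\dots,x_{r-1}\ge0$. Put $s_j=e^{-(x_1+\dots+x_{j-1})}$, $y_j=s_jp_{r-j}(x_j)$ and $P=\sum_{j<r}y_jx_j$. Then*

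$$P\le g_r,\qquad P+s_r\le1,\qquad P+s_r-y_j\le g_r\quad(j<r).$$

*Proof.* Each $p=p_i(x)$ satisfies

$$xp+g_ie^{-x}\le g_{i+1},\qquad xp+e^{-x}\le1,\qquad(x-1)p+e^{-x}\le g_{i+1}.\tag{3}$$

The first two inequalities hold by definition. If $p$ is replaced by its first quotient, the third rearranges to $e^{-x}(x+(1-x)g_i)\le g_{i+1}$, which holds by (1). This covers the case $x\ge1$ and the case in which the first quotient is the minimum. Otherwise $x<1$, and the left side equals $1-(1-e^{-x})/x\le1/e=g_2\le g_{i+1}$.

Let $P_j=\sum_{j\le l<r}y_lx_l$. We show by downward induction on $j$ that

$$P_j\le g_{r-j+1}s_j,\qquad P_j+s_r\le s_j,\qquad P_j+s_r-y_l\le g_{r-j+1}s_j\quad(j\le l<r).$$

The case $j=r$ is immediate. For the inductive step, take $i=r-j$ and $x=x_j$ in (3), and multiply by $s_j$. The first inequality of (3) gives the first claim, and also the third claim for $l>j$. Combined with $P_{j+1}+s_r\le s_{j+1}$, the other two give the second claim and the third claim for $l=j$. The lemma is the case $j=1$. ∎

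### B.2 The pipeline

Set

$$J=\lceil4/\epsilon\rceil,\qquad\zeta=\frac{\epsilon}{10rB},\qquad\frac1\delta=\Big\lceil\frac{\Lambda(J+2)}{\zeta^2}\Big\rceil,\qquad K=\Big\lceil\frac{\Lambda JB^2}{\delta}\Big\rceil.$$

A *profile* is a list of at most $J$ pools. Each pool consists either of all skills of length exactly $a$, or of all skills of length at most $a$, for some $a\le B$. There are at most $(2B+1)^J$ profiles, and each is the root of a tree of depth $r-1$.

A node at depth $j-1$ holds pools $\mathcal E_c$ and load functions $x_1,\dots,x_{j-1}$, which define $s_j(\omega)$ as in Lemma 5. Membership in a pool is a known function of a skill's record.

In round $j<r$, one call per pool retrieves a uniform sample $Z_c$ of $M$ of its skills, or the whole pool if it is smaller. The call ranks pool members first, in random order. Empty pools are dropped.

The node has a child for each vector $b$ with entries $b_c\in\{0,\delta,\dots,B\}$. For this child, choose from each $Z_c$ a list of $K$ skills, with repetition allowed. Give each entry $i$ the *mass* $b_c/(K\ell_i)\le1$, and let $x$ be the mass-weighted sum of $\mathbf 1_{A_i}$ over all entries. The lists are chosen to maximize the potential

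$$\Phi(x)=\int s_j(\omega)\int_0^{x(\omega)}p_{r-j}(z)\,dz\,d\omega.$$

Call the resulting load $x^b$, and define

$$y^b=s_j\,p_{r-j}(x^b),\qquad D^b(i)=\frac1{\ell_i}\int_{A_i}y^b,\qquad\pi_c^b=\max_{i\in Z_c}D^b(i).$$

The child has $x_j=x^b$ and pools $\{i\in\mathcal E_c:D^b(i)>\pi_c^b\}$. In round $r$, the pipeline retrieves up to $M$ skills from every pool of every leaf.

Let $\Gamma=(B/\delta+1)^J$. There are at most $V=r(2B+1)^J\Gamma^{r-1}$ nodes. We take

$$M=\big\lceil N^{1/r}\ln(4JV\Gamma N^{JK}/\epsilon)\big\rceil.$$

Including the $B$ singleton calls of Algorithm 1, the total depth is at most $B+JVM$. This is within the bound stated in Theorem 2.

**Lemma 6 (Pools shrink).** *With probability at least $1-\epsilon/4$, round $r$ retrieves every leaf pool completely.*

*Proof.* Fix a node before its samples are drawn. The function $D^b$ is determined by $b$ and a list of at most $JK$ registry skills, so there are at most $\Gamma N^{JK}$ possibilities for it.

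Fix one possibility and one pool. The sample misses the pool's top $\lceil N^{-1/r}|\mathcal E_c|\rceil$ skills with probability at most $\exp(-MN^{-1/r})$. If it hits them, fewer than $N^{-1/r}|\mathcal E_c|$ skills beat the sample.

By a union bound over nodes, pools and possibilities, every pool shrinks by this factor at every step, except with probability $\epsilon/4$. The leaf pools then have size at most $N^{1/r}\le M$. ∎

### B.3 Finding a good branch

Assume the event of Lemma 6 and fix a feasible $T$. We will find a subset $S$ of the shortlist with

$$\ell(S)\le\ell(T),\qquad G(S)\ge(\alpha_r-3\epsilon/4)\,G(T).\tag{4}$$

If $G(T)=0$, take $S=\varnothing$. Otherwise rescale the measure so that $G(T)=1$. If some skill of length at most $\ell(T)$ has benefit above $1$, a singleton call gives (4). So assume that $A_i$ has measure at most $1$ for all such skills.

We split $T$ into *classes*. If $|T|\le J$, put $T'=T$ and make each skill its own class. Otherwise, one of the $J$ longest skills can be deleted at a loss of at most $1/J$, because the regions covered by a single skill alone are disjoint. Let $T'$ be the remaining set. The other $J-1$ longest skills form singleton classes, and the rest form one *short class*.

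Choose the profile that has an exact-length pool for each singleton class, and a pool capped at the largest length in the short class, if there is one. On these pools, $0\le D^b\le1$.

**Lemma 7 (Equilibrium and stability).** *At each internal node of this profile's tree, every grid vector $b$ satisfies*

$$\sum_cb_c\pi_c^b\le\int y^bx^b+\delta.\tag{5}$$

*If two grid vectors satisfy $\|b-b'\|_\infty\le\delta$, then $|D^b(i)-D^{b'}(i)|\le\zeta$ for every pool skill $i$. Consequently $|\pi_c^b-\pi_c^{b'}|\le\zeta$.*

*Proof.* Replace one entry $i$ of list $c$ by a skill attaining $\pi_c^b$. The change $\Delta$ in load satisfies $\int\Delta^2\le2(b_c/K)^2$. By maximality of $\Phi$,

$$0\ge\int y^b\Delta-\frac\Lambda2\int\Delta^2\ge\frac{b_c}K\big(\pi_c^b-D^b(i)\big)-\Lambda\frac{B^2}{K^2}.$$

Summing over the at most $JK$ entries gives (5).

The loads $x^b$ and $x^{b'}$ use the same samples, so $\int y^bx^{b'}\le\sum_cb_c'\pi_c^b$, and symmetrically. The price is a nonincreasing $\Lambda$-Lipschitz function of the load. With (5), this gives

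$$\int(y^b-y^{b'})^2\le\Lambda\int(y^b-y^{b'})(x^{b'}-x^b)\le\Lambda\Big(\sum_c(b_c'-b_c)(\pi_c^b-\pi_c^{b'})+2\delta\Big)\le\Lambda(J+2)\delta\le\zeta^2.$$

The Cauchy–Schwarz inequality on $A_i$ completes the proof. ∎

**Lemma 8 (A balanced branch).** *There are a root-to-leaf path, with loads $x_j$ and prices $y_j$, and numbers $z_{t,j}\ge0$ with $\sum_{j=1}^rz_{t,j}=1$ for each $t\in T'$, such that:*

- *(i) in each round $j<r$, the path's vector $b$ satisfies $b_c\le\sum_{t\in c}\ell_tz_{t,j}$ for each class $c$;*
- *(ii) $\sum_tz_{t,j}\int_{A_t}y_j\le\int y_jx_j+5\zeta B$ for each $j<r$;*
- *(iii) every $t$ with $z_{t,r}>0$ is retrieved.*

*Proof.* Give each $t\in T'$ a remaining weight $a_t$, initially $1$. We maintain the invariant that $t$ belongs to its class's pool whenever $a_t>0$. A class with an empty pool thus has no remaining weight and can be ignored.

At the current node, for a grid vector $b$ and a skill $t$ in class $c$, define

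$$z_t(b)=a_t\,\mathbf 1\big[D^b(t)\le\pi_c^b+2\zeta\big].$$

Extend $z_t$ continuously by multilinear interpolation in each grid cell. The map $b\mapsto\big(\sum_{t\in c}\ell_tz_t(b)\big)_c$ sends the cube with side $[0,B]$ into itself. By Brouwer's theorem it has a fixed point $b^*$.

Let $b$ be the lowest corner of a cell containing $b^*$. Move to child $b$, set $z_{t,j}=z_t(b^*)$, and subtract this amount from $a_t$. Property (i) holds because $b\le b^*$.

If $t$ keeps positive weight, some corner $b'$ of the cell has $D^{b'}(t)>\pi_c^{b'}+2\zeta$. Lemma 7 then gives $D^b(t)>\pi_c^b$, so the invariant is preserved.

If $z_{t,j}>0$, some corner satisfies the opposite inequality, and so $D^b(t)\le\pi_c^b+4\zeta$. Using $\sum_cb_c^*\le B$, $b_c^*\le b_c+\delta$ and (5), we obtain

$$\sum_tz_{t,j}\ell_tD^b(t)\le\sum_cb_c^*(\pi_c^b+4\zeta)\le\int y^bx^b+(J+1)\delta+4\zeta B.$$

This proves (ii), since $(J+1)\delta\le\zeta$. At the leaf, put $z_{t,r}=a_t$. The invariant and Lemma 6 give (iii). ∎

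### B.4 Value and rounding

Form a fractional solution from all list entries on the path, with their masses, and from each retrieved $t\in T'$, with mass $z_{t,r}$. By (i), the fractional length assigned to each class is at most the length of that class.

Include the entries independently, each with probability equal to its mass. Let $\varphi(\omega)$ be the probability that $\omega$ is covered. We apply Lemma 5 at each point $\omega$. In every case $\varphi\ge1-s_r\ge P$. If $\omega\in A_t$ for some $t\in T'$, then $\varphi\ge1-s_r(1-z_{t,r})$, and so

$$\varphi-P+\sum_{j<r}z_{t,j}y_j\ \ge\ z_{t,r}(1-P)+\sum_{j<r}z_{t,j}(1-s_r-P+y_j)\ \ge\ \alpha_r.$$

Integrating, and using $y_j\ge0$ and (ii), gives

$$\int\varphi\ \ge\ \alpha_rG(T')+\sum_{j<r}\Big(\int y_jx_j-\sum_tz_{t,j}\int_{A_t}y_j\Big)\ \ge\ \alpha_r-\frac1J-5r\zeta B\ \ge\ \alpha_r-\frac{3\epsilon}4.$$

It remains to round. Take two fractional entries of the same class and shift mass between them, keeping their total length fixed. Expected coverage is multilinear with nonpositive mixed second derivatives, so it is convex along this direction. We can therefore move until one entry is integral without decreasing it. Repeat until each class has at most one fractional entry, and round that entry up.

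In a singleton class, all entries have the same length and total mass at most one, so at most one is chosen. The short class exceeds its length by at most one short skill, which is no longer than the skill deleted from $T$. The rounded set therefore satisfies (4).

The pipeline maximizes $F$ over the feasible subsets of the shortlist, so its output always has $F\ge0$. With probability at least $1-\epsilon/4$, (4) shows that it also has $F\ge(\alpha_r-3\epsilon/4)G(T)-\kappa\ell(T)$. This lower bound is at most $G(T)$, so

$$\mathbb E\,F\ge(\alpha_r-\epsilon)G(T)-\kappa\ell(T).$$

This completes the proof of Theorem 2. ∎

## Appendix C: Limitations and Future Directions

### C.1 The remaining range

For $r\ge4$ and $1/(r-1)<\gamma<1/2$, our bounds place $\alpha^\star(r,\gamma)$ strictly between $1/2$ and $1-1/e$, but do not determine it. We do not know whether the order $1/r^2$ in Theorem 1(c) is tight. Theorem 2 uses the coverage form of the benefit, and we have not extended it to all concave responses.

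### C.2 Preprocessing and real registries

Our rankers learn about the registry only through earlier calls. An index built by reading the whole registry, such as a skill graph or a table of corpus statistics, lies outside the model. The results are also worst-case and asymptotic, and the factor $B^{O(r/\epsilon)}$ in Theorem 2 is large. They show what can be guaranteed without assumptions on the registry. We have not measured how much retrieval loses on real skill libraries.
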